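\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\dist}{dist}

\title[Control sets and commutativity]{A sharp threshold for control sets on which impulsive systems need not commute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The well-posedness theory of Aronna and Rampazzo for limit solutions of impulsive systems assumes that the impulsive vector fields commute. We ask on which compact control sets $U\subset\R^m$, $m\ge2$, this can be dropped. Suppose that points of $U$ at distance $r$ are joined in $U$ by paths of length $O(\sigma(r))$, where $\sigma$ is a modulus of continuity with $\sigma(r)/r$ nonincreasing. If $\int_0 dr/\sigma(r)=\infty$ and $U$ has positive measure, then uniqueness of limit solutions forces commutativity. If the integral converges, we construct such a set, of almost full measure in the unit cube, on which existence, uniqueness and Lipschitz dependence hold for all $C^2$ fields with bounded first derivatives, commuting or not. The same arguments show that a surface whose tangent plane has concave modulus of continuity $\omega$ can be tangent, on a set of positive measure, to a nowhere involutive $C^1$ distribution of the same dimension if and only if $\int_0 dr/\sqrt{r\omega(r)}<\infty$.
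\end{abstract}

\maketitle

\section{Introduction}

Consider the Cauchy problem
\begin{align}
\label{E}\tag{E}&\dot x=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\qquad t\in[a,b],\\
\label{IC}\tag{IC}&x(a)=\bar x,
\end{align}
in which the impulsive control $u$ ranges over a compact set $U\subset\R^m$, $m\ge2$. Aronna and Rampazzo \cite{AR1}, extending \cite{BR}, associate an everywhere defined \emph{limit solution} with each integrable input. They obtain existence, uniqueness, a Lipschitz estimate and a representation formula. Apart from regularity and growth, they assume that
\begin{itemize}
\item[(i)] the fields commute, that is, $[g_\alpha,g_\beta]\equiv0$;
\item[(ii)] every $U$-valued integrable input can be approximated, in $L^1$ and at any given time, by $U$-valued absolutely continuous inputs.
\end{itemize}
If $U$ has an interior point, (i) cannot be weakened, because a small square loop run very quickly displaces the state along a Lie bracket. This obstruction is classical \cite{KP,Su}. But (ii) admits sets with no interior and no such loops. We determine how large and how well connected these sets can be before commutativity becomes necessary again.

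Call $U$ a \emph{$\sigma$-Whitney set} if any two of its points at distance $r$ are joined in $U$ by a path of length at most $\sigma(r)$. Here $\sigma$ is a modulus of continuity with $\sigma(r)/r$ nonincreasing. The answer depends on the integral
\[
\int_0^1\frac{dr}{\sigma(r)}.
\]
If it diverges, uniqueness of limit solutions on a $\sigma$-Whitney set of positive measure implies (i). If it converges, there are $C\sigma$-Whitney sets of almost full measure in $[0,1]^m$ on which the results of \cite{AR1} hold with no condition on the brackets. The same set serves for all $C^2$ fields with bounded first derivatives, and the exponential maps of \cite{AR1} are replaced by transport along paths in $U$. For $\sigma(r)=r\log^{s}(1/r)$ near $0$, the transition is at $s=1$, and this value belongs to the first case. Both statements come from bounds on the volume of neighborhoods of $U$, which agree up to constants, one of them in the exponent.

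The case $\sigma(r)=Mr$ is the Whitney property used in \cite{AR2} to obtain existence of limit solutions for noncommutative systems with inputs of bounded variation. Inputs of locally bounded variation are treated in \cite{MS}. In those works limit solutions of noncommutative systems are in general not unique.

The closest earlier results concern the Frobenius theorem. By Alberti's theorem \cite{Al}, a $C^1$ surface can be tangent to a non-involutive distribution on a set of positive measure. For the Heisenberg group, Balogh \cite{Ba} obtained such surfaces of class $\bigcap_{s<1}C^{1,s}$. He also showed that for $C^{1,1}$ surfaces the dimension of the tangency set drops, though possibly by very little. Alberti, Massaccesi and Merlo \cite{AMM} extended these examples to all $C^1$ distributions. They also found, up to the borderline cases, the trade-off between the exponent $s$ and the fractional Sobolev regularity of the tangency set. These results do not locate the transition between $\bigcap_{s<1}C^{1,s}$ and $C^{1,1}$. Theorem \ref{TFrob} does so for all concave moduli of the derivative. For the modulus $r\log^s(1/r)$, positive measure is possible exactly when $s>2$.

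Several of our tools have precedents. The example is a version of the H-tree \cite{Ma} with adjusted gaps. Cantor sets with such gaps are used in \cite{Ba,AMM}, and the idea of threading a connected set through the gaps goes back to Whitney \cite{Wh}. Testing tangency sets against small closed curves underlies the arguments of Delladio and of \cite{AMM} (see the account there). The summation of gaps over scales is akin to mean porosity \cite{KR}. The step that gives the exact threshold is Lemma \ref{LPoly}, where the size of the test curve is chosen from the volume of the gaps and the error is charged to the gaps only.

The results are stated in Section \ref{SecLimit} and proved in Section \ref{SecProofs}.

\medskip
\noindent\textbf{Notation and assumptions.}
We write $\cL^1$ for everywhere defined integrable maps and $AC$ for absolutely continuous maps. A \emph{path} is a map $\gamma\in AC([0,1];\R^m)$, its length is $\Var(\gamma)$, and it is a \emph{loop} if $\gamma(0)=\gamma(1)$. Lebesgue measure on $\R^m$ is denoted by $\meas$, and $E^\delta:=\{p:\dist(p,E)\le\delta\}$. We set $g(x)h:=\sum_\alpha h_\alpha g_\alpha(x)$ and $[g_\alpha,g_\beta]:=Dg_\beta\,g_\alpha-Dg_\alpha\,g_\beta$.

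A \emph{gauge} is a continuous nondecreasing function $\sigma:[0,\infty[\,\to[0,\infty[$ which vanishes exactly at $0$ and for which $\sigma(r)/r$ is nonincreasing. Thus $\sigma(\eta r)\ge\eta\sigma(r)$ for $0\le\eta\le1$. We put
\[
I_\sigma(\delta):=\int_\delta^1\frac{dr}{\sigma(r)},\qquad 0\le\delta\le1 .
\]
All $\sigma$-Whitney sets are nonempty and compact, and $m\ge2$ throughout.

\smallskip
\noindent\textbf{Hypothesis H.} The ordinary control ranges over a nonempty compact set $V$. The map $f:[a,b]\times\R^n\times\R^m\times V\to\R^n$ is measurable in $t$, continuous in $(x,u,v)$, and locally Lipschitz in $(x,u)$ uniformly in $(t,v)$. The fields $g_\alpha$ are of class $C^1$, and $|f|+\sum_\alpha|g_\alpha|\le A(1+|x|+|u|)$ for some $A$.

\smallskip
\noindent\textbf{Hypothesis H$^+$.} In addition, the $g_\alpha$ are of class $C^2$ and the $Dg_\alpha$ are bounded.

\smallskip
Hypothesis H is taken from \cite{AR1} and is always in force. We use H$^+$ only in the well-posedness statements, where it makes the transformed drift locally Lipschitz with linear growth.

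\section{Limit solutions and the geometry of the control set}\label{SecLimit}

\begin{definition}[Limit solution, \cite{AR1}]
Let $\bar x\in\R^n$, $u\in\cL^1([a,b];U)$ and $v\in L^1([a,b];V)$. A map $x\in\cL^1([a,b];\R^n)$ is a \emph{limit solution} of \eqref{E}--\eqref{IC} if for each $\tau\in[a,b]$ there are $u_k\in AC([a,b];U)$ such that
\[
|u_k(a)-u(a)|+|(x_k,u_k)(\tau)-(x,u)(\tau)|+\|(x_k,u_k)-(x,u)\|_1\to0,
\]
where $x_k$ is the Carath\'eodory solution for $(\bar x,u_k,v)$. The system has the \emph{uniqueness property on $U$} if each triple $(\bar x,u,v)$ has at most one limit solution.
\end{definition}

\begin{remark}
The term $|u_k(a)-u(a)|$ is not displayed in the definition in \cite{AR1}, but it is used in the proofs there, and uniqueness needs it already for $\dot x=\dot u$. Omitting it only adds solutions, so our necessity results hold with either convention.
\end{remark}

For a path $\gamma$, let $X_\gamma(y)$ be the value at time $1$ of the solution of $\dot z=g(z)\dot\gamma$, $z(0)=y$. Then $X_\gamma$ is a diffeomorphism of $\R^n$ which does not depend on the parametrization of $\gamma$. Concatenation of paths gives composition, and reversal gives the inverse. We weaken the global commutativity hypothesis of \cite{AR1} by testing only loops in $U$:
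\begin{equation}\label{L}\tag{L}
X_\gamma=\mathrm{id}\quad\text{for every loop $\gamma$ with values in }U.
\end{equation}
If $U$ is $\sigma$-Whitney and \eqref{L} holds, fix $p_*\in U$ and set $\Phi_p:=X_\gamma$, where $\gamma$ is any path in $U$ from $p_*$ to $p$. Define
\[
F(t,\xi,p,v):=D\Phi_p(\xi)^{-1}f(t,\Phi_p(\xi),p,v).
\]
Our first result adapts the change of coordinates of \cite{BR,AR1} to this setting.

\begin{theorem}[Loop criterion]\label{TLoop}
Let $\sigma$ be a gauge and let $U$ be a $\sigma$-Whitney set.
\begin{itemize}
\item[(i)] The uniqueness property on $U$ implies \eqref{L}.
\item[(ii)] Assume {\rm H$^+$} and \eqref{L}. Then each triple $(\bar x,u,v)$ has exactly one limit solution, namely
\begin{equation}\label{rep}
x(t)=\Phi_{u(t)}(\xi(t)),\qquad \dot\xi=F(t,\xi,u,v),\quad \xi(a)=\Phi_{u(a)}^{-1}(\bar x).
\end{equation}
These solutions are uniformly bounded for bounded $\bar x$, and $v\mapsto x$ is continuous from $L^1$ to the supremum norm. If $\hat u=u$ a.e.\ and $\hat u(a)=u(a)$, then the solution $\hat x$ for $(\bar x,\hat u,v)$ satisfies $x(t)=\Phi_{u(t)}\circ\Phi_{\hat u(t)}^{-1}(\hat x(t))$ for all $t$.
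\item[(iii)] Assume also that $\sigma(r)=O(\sqrt r)$ as $r\to0$. For each $R>0$ there is $C$ such that the solutions $x,x'$ for $(\bar x,u,v)$ and $(\bar x',u',v)$, with $|\bar x|,|\bar x'|\le R$, satisfy for all $\tau$
\begin{multline}\label{lip}
|x(\tau)-x'(\tau)|+\|x-x'\|_1\\
\le C\big(|\bar x-\bar x'|+|u(a)-u'(a)|+|u(\tau)-u'(\tau)|+\|u-u'\|_1\big).
\end{multline}
\end{itemize}
\end{theorem}

\begin{example}
The condition in (iii) cannot be relaxed. Let $\sigma$ be a gauge with $\limsup_{r\to0}\sigma(r)/\sqrt r=\infty$. Choose $r_k\downarrow0$ so that $l_k:=\sigma(r_k)$ satisfies $2r_k\le l_k\le1$, $l_{k+1}\le l_k/3$ and $l_k^2/r_k\to\infty$. Take the base segment $[0,3]\times\{0\}$ and the boundaries of the squares $[2l_k,3l_k]\times[0,l_k]$. Remove the central open interval of length $r_k$ from the top of the $k$th square, and call the resulting set $U$. Each square leaves two hooks standing on the base.

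Points on opposite hooks of the $k$th square are at distance at least $r_k$ and are joined by a path of length at most $4l_k=4\sigma(r_k)$. All other pairs are joined by paths of length at most a fixed multiple of their distance. So $U$ is $C\sigma$-Whitney for some $C$.

The system $\dot x_1=\dot u_1$, $\dot x_2=x_1\dot u_2$ satisfies H$^+$. It satisfies \eqref{L} because $\oint\gamma_2\,d\gamma_1=0$ for loops in $U$: each excursion above the base is a loop in a single hook. Let $p,q$ be the ends of the $k$th removed interval. Take $\bar x=\bar x'=0$ and $u\equiv p$, and let $u'=u$ except that $u'(b)=q$. Then $|x(b)-x'(b)|\ge l_k^2$, while the right-hand side of \eqref{lip} for $\tau=b$ is $Cr_k$.
\end{example}

The next two theorems are the main results.

\begin{theorem}[Noncommutativity costs volume]\label{TLower}
There is $c=c(m)>0$ with the following property. Let $\sigma$ be a gauge with $\sigma(1)\ge1$, and let $U$ be a $\sigma$-Whitney set. Suppose that some system whose fields do not commute has the uniqueness property on $U$. Then there is $C$ such that
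\[
\meas(U^\delta)\le C\exp\big(-c\,I_\sigma(\delta)\big),\qquad 0<\delta\le1.
\]
\end{theorem}

\begin{theorem}[A large control set for all systems]\label{TTree}
Let $\sigma$ be a gauge with $\sigma(1)\ge32m$. There is a $\sigma$-Whitney set $T\subset[0,1]^m$ such that:
\begin{itemize}
\item[(i)] with $U=T$, every system satisfies \eqref{L}, and every system verifying {\rm H$^+$} satisfies all the conclusions of Theorem \ref{TLoop}{\rm(ii)} and {\rm(iii)};
\item[(ii)] for some $c'=c'(m)>0$ and all $0<\delta\le1$,
\[
\meas(T^\delta)\ge c'\exp\big(-64m^2I_\sigma(\delta)\big),\qquad
\meas(T)\ge\exp\big(-256m^2I_\sigma(0)\big).
\]
\end{itemize}
\end{theorem}

\begin{corollary}[The threshold]\label{Cor}
Let $\sigma$ be a gauge.
\begin{itemize}
\item[(i)] Suppose $I_\sigma(0)=\infty$. If $U$ has positive measure and is $C\sigma$-Whitney for some $C$, then the uniqueness property on $U$ implies $[g_\alpha,g_\beta]\equiv0$ for all $\alpha,\beta$.
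\item[(ii)] Suppose $I_\sigma(0)<\infty$. For each $\eps>0$ there are $C$ and a $C\sigma$-Whitney set in $[0,1]^m$, of measure greater than $1-\eps$, on which every system verifying {\rm H$^+$} has unique limit solutions satisfying \eqref{rep} and \eqref{lip}.
\item[(iii)] Let $\sigma(r)=Mr$ with $M\ge32m$. Let $D(M)$ be the supremum of the Hausdorff dimensions of the $\sigma$-Whitney sets on which some noncommutative system has the uniqueness property. Then
\[
m-\frac{32m^2}{M}\le D(M)\le m-\frac{c(m)}{M}.
\]
\end{itemize}
\end{corollary}

In the commutative case $p\mapsto\Phi_p(y)$ extends to a solution of $D\psi=g(\psi)$ on all of $\R^m$. Our last theorem says how regular a map can be if it solves this equation on a large set and the fields do not commute. Let $\omega$ be a concave gauge. A $C^1$ map $\psi$ is of class $C^{1,\omega}$ if $|D\psi(p)-D\psi(q)|\le C\omega(|p-q|)$ for some $C$. Set
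\[
\Sigma(\psi):=\{p:\ D\psi(p)=g(\psi(p))\}.
\]

\begin{theorem}[Exact modulus in the Frobenius theorem]\label{TFrob}
Let $g_1,\dots,g_m$ be $C^1$ fields on $\R^n$ with linear growth, and let $\omega$ be a concave gauge.
\begin{itemize}
\item[(i)] Suppose $\int_0^1dr/\sqrt{r\omega(r)}=\infty$. If $\Omega\subset\R^m$ is open and $\psi\in C^{1,\omega}(\Omega;\R^n)$, then $[g_\alpha,g_\beta](\psi(p))=0$ for all $\alpha,\beta$ and almost every $p\in\Sigma(\psi)$.
\item[(ii)] Suppose the integral is finite. For all $\eps>0$ and $\bar x\in\R^n$ there is $\psi\in C^{1,\omega}(\R^m;\R^n)$ such that $\meas(\Sigma(\psi)\cap[0,1]^m)>1-\eps$ and $\psi(\bar p)=\bar x$ at some density point $\bar p$ of $\Sigma(\psi)$.
\end{itemize}
\end{theorem}

\begin{remark}
In suitable linear coordinates on $\R^m\times\R^{n-m}$, a $C^1$ distribution of $m$-planes has a local frame $g_\alpha=(e_\alpha,h_\alpha)$, which may be cut off outside a ball. Inside the ball, the distribution is involutive at a point exactly when the brackets of this frame vanish there. A graph $\psi(p)=(p,\varphi(p))$ is tangent to it exactly over $\Sigma(\psi)$, and the map in (ii) is an embedding near $\bar p$. Hence a nowhere involutive $C^1$ distribution of $m$-planes is tangent to some $m$-dimensional $C^{1,\omega}$ submanifold on a set of positive surface measure if and only if $\int_0^1dr/\sqrt{r\omega(r)}<\infty$.
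\end{remark}

\section{Proofs of the results of Section \ref{SecLimit}}\label{SecProofs}

For a loop $\gamma$ put $\cA_{\alpha\beta}(\gamma):=\oint\gamma_\alpha\,d\gamma_\beta$. These numbers are antisymmetric in $(\alpha,\beta)$ and invariant under translations of $\gamma$, and $|\cA_{\alpha\beta}(\gamma)|\le\Var(\gamma)^2$. We write $\theta_h$ for $X_\gamma$ when $\gamma$ is a segment with increment $h$. We begin with standard expansions.

\begin{lemma}\label{LExp}
Let $B\subset\R^n$ be a ball, and consider paths $\gamma$ whose lengths $l=\Var(\gamma)$ are bounded by a fixed number. Uniformly in $y\in B$,
\begin{equation}\label{exp1}
X_\gamma(y)=y+g(y)(\gamma(1)-\gamma(0))+O(l^2).
\end{equation}
For loops one has, uniformly in $y\in B$ as $l\to0$,
\begin{equation}\label{exp2}
X_\gamma(y)=y+\sum_{\alpha<\beta}\cA_{\alpha\beta}(\gamma)[g_\alpha,g_\beta](y)+o(l^2).
\end{equation}
Moreover, $X_\gamma$ is $2$-Lipschitz on $B$ for every sufficiently short path $\gamma$.
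\end{lemma}

\begin{proof}
By Gronwall's lemma the solution $z$ starting from $y$ stays in a fixed ball, so $z(s)-y=O(l)$. Inserting this in the equation gives $z(s)-y=g(y)(\gamma(s)-\gamma(0))+O(l^2)$, which contains \eqref{exp1}. Since $Dg_\beta$ is uniformly continuous on balls,
\[
g_\beta(z(s))=g_\beta(y)+\sum_\alpha Dg_\beta(y)g_\alpha(y)\,(\gamma_\alpha(s)-\gamma_\alpha(0))+o(l).
\]
Integrating against $d\gamma_\beta$ and summing over $\beta$ gives \eqref{exp2}. Finally, Gronwall's lemma bounds the Lipschitz constant on $B$ by $e^{O(l)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TLoop}]
(i) Let $\gamma$ be a loop in $U$, based at $p$, with $X_\gamma(\bar x)\ne\bar x$. Take $u\equiv p$ and any $v$. The Carath\'eodory solution is a limit solution. Now let $u_k(t):=\gamma(k(t-a))$ on $[a,a+1/k]$, and $u_k:=p$ afterwards. The variations of the $u_k$ are bounded. By Gronwall's lemma, the $x_k$ are uniformly bounded and $x_k(a+1/k)=X_\gamma(\bar x)+O(1/k)$. So on $]a,b]$ they converge pointwise to the solution of $\dot x=f(t,x,p,v)$ starting from $X_\gamma(\bar x)$. Giving this function the value $\bar x$ at $a$, we obtain a second limit solution.

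(ii) Each $\Phi_p$ is given by a path of length at most $\sigma(\operatorname{diam}U)$. By H$^+$ and Gronwall's lemma, the $\Phi_p$ and their inverses are $C^2$ maps with linear growth, bounded first derivatives and locally bounded second derivatives, all uniformly in $p$.

Put $\varpi(r):=r+\sigma(r)^2$. Given $p,q\in U$, join them in $U$ by a path $\gamma$ of length at most $\sigma(|p-q|)$. Then $\Phi_q=X_\gamma\circ\Phi_p$ and $\Phi_q^{-1}=\Phi_p^{-1}\circ X_\gamma^{-1}$. Apply \eqref{exp1} to the fields $g_\alpha$, and also to the fields $(y,Y)\mapsto(g_\alpha(y),Dg_\alpha(y)Y)$ of the variational system, which are $C^1$ with linear growth. For $y$ in a bounded set this gives
\[
|\Phi_q(y)-\Phi_p(y)|+|\Phi_q^{-1}(y)-\Phi_p^{-1}(y)|+|D\Phi_q(y)-D\Phi_p(y)|\le C\varpi(|p-q|).
\]
Hence $F$ is measurable in $t$, continuous in the other variables, and bounded by $C(1+|\xi|)$. For $\xi,\xi'$ in a bounded set,
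\[
|F(t,\xi,p,v)-F(t,\xi',q,v)|\le C\big(|\xi-\xi'|+\varpi(|p-q|)\big).
\]
So \eqref{rep} defines a measurable function $x$ for each triple $(\bar x,u,v)$, and these functions are uniformly bounded for bounded $\bar x$. For two triples with the same $v$ and bounded initial states, Gronwall's lemma yields
\begin{multline}\label{mod}
|x(t)-x'(t)|\le C\Big(|\bar x-\bar x'|+\varpi(|u(a)-u'(a)|)\\
+\varpi(|u(t)-u'(t)|)+\int_a^b\varpi(|u-u'|)\,ds\Big).
\end{multline}

If $u\in AC([a,b];U)$, then $\Phi_{u(t)}\circ\Phi_{u(a)}^{-1}$ is the flow of $\dot z=g(z)\dot u$. By variation of constants, \eqref{rep} is then the Carath\'eodory solution of \eqref{E}--\eqref{IC}. Now let $u$ be any input, and let $u_k\in AC([a,b];U)$ converge to $u$ in $L^1$, at $a$ and at $\tau$. By \eqref{mod}, the $x_k$ converge to the function \eqref{rep} in $L^1$ and at $\tau$. Such sequences exist: approximate $u$ in $L^1$ by $U$-valued step functions equal to $u(a)$ near $a$ and to $u(\tau)$ near $\tau$, and replace each jump by a path in $U$ run in a very short time. Thus \eqref{rep} is the only limit solution.

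Continuity in $v$ follows from Gronwall's lemma and dominated convergence. The last assertion of (ii) holds because $u$ and $\hat u$ produce the same $\xi$.

(iii) Here $\varpi(r)\le Cr$ for $r\le\operatorname{diam}U$. Evaluating \eqref{mod} at $\tau$ and integrating it over $[a,b]$ gives \eqref{lip}.
\end{proof}

We turn to the necessity of commutativity. Let $E\subset\R^m$ be nonempty and compact, and let $\sigma$ be a gauge. For integers $k\ge0$ set
\[
\delta_k:=2^{-k},\qquad L_k:=\frac{\sigma(\delta_k)}{\delta_k},\qquad
\mu_k:=\meas(E^{\delta_k}),\qquad \nu_k:=\frac{\mu_k}{\mu_{k+1}}-1 .
\]
The sequence $(L_k)$ is nondecreasing. Take a maximal $\delta_k$-separated subset of $E$. The open balls of radius $\delta_k/2$ about its points are disjoint, and those of radius $2\delta_k$ cover $E^{\delta_k}$. Therefore $1\le1+\nu_k\le4^m$. Define
\[
\eps_k:=2^{-k/2}+\sum_{j\ge k}2^{k-j}\nu_j,\qquad \ell_k:=\frac{\delta_k}{32\,\eps_k},
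\]
and note that $\ell_k\to0$. Let $\Gamma_k:[0,4\ell_k]\to\R^m$ run at unit speed around the square with successive vertices $0,\ \ell_ke_1,\ \ell_k(e_1+e_2),\ \ell_ke_2$. Then $\cA_{12}(\Gamma_k)=\ell_k^2$, and the other $\cA_{\alpha\beta}(\Gamma_k)$ with $\alpha<\beta$ vanish.

\begin{lemma}[Almost square polygons]\label{LPoly}
Let $k\ge1$ and suppose $\delta_k\le\ell_k$. There is a closed polygon $P$ with vertices $p_0,\dots,p_N=p_0$ in $E$, and with sides of length at most $3\delta_k$, such that
\begin{gather}
\label{poly1}\Var(P)\le27\ell_k,\qquad |\cA_{\alpha\beta}(P)-\cA_{\alpha\beta}(\Gamma_k)|\le155\,\delta_k\ell_k\quad\text{for all }\alpha,\beta,\\
\label{poly2}\sum_{i<N}\sigma(|p_{i+1}-p_i|)^2\le18\,L_{2k}^2\delta_k^2 .
\end{gather}
\end{lemma}

\begin{proof}
Write $d:=\dist(\cdot,E)$. Let $W:=\max\{d,\delta_{2k}\}$ on $E^{\delta_k}$, and $W:=0$ elsewhere. Since $\mu_j-\mu_{j+1}=\nu_j\mu_{j+1}\le\nu_j\mu_{k+1}$ for $j\ge k$,
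\[
\int_{\R^m}W\le\sum_{j=k}^{2k-1}\delta_j(\mu_j-\mu_{j+1})+\delta_{2k}\mu_{2k}\le\delta_k\,\eps_k\,\mu_{k+1}.
\]
We average over the translates $z+\Gamma_k$ with $z\in E^{\delta_{k+1}}$. By Fubini's theorem, one of them, say $Q$, satisfies
\begin{equation}\label{avg}
\int_0^{4\ell_k}W(Q(s))\,ds\le4\ell_k\delta_k\eps_k=\frac{\delta_k^2}{8}.
\end{equation}
The function $d\circ Q$ is $1$-Lipschitz and starts at a value at most $\delta_k/2$. If it reached $\delta_k$, it would lie in $[\delta_k/2,\delta_k]$ on an interval of length at least $\delta_k/2$, and the integral in \eqref{avg} would be at least $\delta_k^2/4$. So $Q$ stays in $E^{\delta_k}$. Hence $\rho:=W\circ Q$ is $1$-Lipschitz, with $d\circ Q\le\rho$ and $\delta_{2k}\le\rho\le\delta_k$.

Starting from $s_0:=0$, put $\rho_i:=\rho(s_i)$ and $s_{i+1}:=\min\{s_i+\rho_i/2,\,4\ell_k\}$, and stop when $s_N=4\ell_k$. On $[s_i,s_{i+1}]$ we have $\rho_i/2\le\rho\le3\rho_i/2$. Each of these intervals, except possibly the last, has length $\rho_i/2$. Therefore
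\begin{equation}\label{sums}
\sum_{i<N}\rho_i\le8\ell_k+\delta_k\le9\ell_k,\qquad
\sum_{i<N}\rho_i^2\le4\int_0^{4\ell_k}\rho\,ds+\delta_k^2\le2\delta_k^2 .
\end{equation}

Let $p_i$ be a point of $E$ nearest to $Q(s_i)$, with $p_N=p_0$. Then
\[
|p_{i+1}-p_i|\le\rho_i+\rho_i/2+\rho_{i+1}\le3\rho_i .
\]
This gives the bounds on the sides and on $\Var(P)$. Since $3\rho_i\ge\delta_{2k}$, we have $\sigma(3\rho_i)\le3L_{2k}\rho_i$, and \eqref{poly2} follows from \eqref{sums}.

Parametrize $P$ affinely on each $[s_i,s_{i+1}]$. There $|P-Q|\le3\rho_i+\rho_i+\rho_i/2\le5\delta_k$. Integration by parts gives
\[
\cA_{\alpha\beta}(P)-\cA_{\alpha\beta}(Q)=\oint(P-Q)_\alpha\,dP_\beta-\oint(P-Q)_\beta\,dQ_\alpha ,
\]
whose absolute value is at most $5\delta_k(27\ell_k+4\ell_k)$.
\end{proof}

\begin{proposition}\label{PKey}
Let $\sigma$ be a gauge with $\sigma(1)\ge1$, let $E\subset\R^m$ be nonempty and compact, and let $\psi:E\to\R^n$ be bounded. Suppose that, for some $\kappa>0$,
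\begin{equation}\label{br}
|[g_1,g_2]|\ge\kappa\quad\text{and}\quad\max_{\alpha,\beta}|[g_\alpha,g_\beta]|\le2\kappa\qquad\text{on }\psi(E).
\end{equation}
Suppose also that, for some $r_0>0$ and all $p,q\in E$ with $|p-q|\le r_0$,
\begin{equation}\label{tang}
|\psi(q)-\theta_{q-p}(\psi(p))|\le\kappa\,\sigma(|q-p|)^2 .
\end{equation}
Then $\meas(E^\delta)\le C\exp(-c_0I_\sigma(\delta))$ for $0<\delta\le1$, where $C$ does not depend on $\delta$ and $c_0>0$ depends only on $m$.
\end{proposition}

\begin{proof}
We first show that, for all large $k$,
\begin{equation}\label{key}
\chi_k:=\frac{L_{2k}\delta_k}{\ell_k}=32\,L_{2k}\,\eps_k\ge\frac1{400m^2}.
\end{equation}
Since $L_{2k}\ge1$, this is clear if $\delta_k>\ell_k$. Otherwise take the polygon $P$ of Lemma \ref{LPoly}, and set $y_i:=\psi(p_i)$ and $h_i:=p_{i+1}-p_i$. Let $Y_i:=\theta_{h_{N-1}}\circ\dots\circ\theta_{h_i}$ and $Y_N:=\mathrm{id}$, so that $Y_0=X_P$. As $y_N=y_0$,
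\[
y_0-X_P(y_0)=\sum_{i<N}\big(Y_{i+1}(y_{i+1})-Y_{i+1}(\theta_{h_i}(y_i))\big).
\]
All the arguments lie in a fixed ball, and each $Y_i$ comes from a path of length at most $27\ell_k$. For large $k$ the $Y_i$ are thus $2$-Lipschitz on that ball, and \eqref{tang} and \eqref{poly2} give
\[
|X_P(y_0)-y_0|\le36\,\kappa L_{2k}^2\delta_k^2 .
\]
On the other hand, by \eqref{exp2}, \eqref{poly1} and \eqref{br},
\[
|X_P(y_0)-y_0|\ge\kappa\ell_k^2-155\,m^2\kappa\,\delta_k\ell_k-o(\ell_k^2).
\]
Dividing by $\kappa\ell_k^2$, we get $\frac12\le155m^2\chi_k+36\chi_k^2$ for large $k$. This proves \eqref{key}.

We now sum over the scales. From $1+\nu_j\le4^m$ we get $\nu_j\le4^m\log(1+\nu_j)$. Hence, for every $J\ge0$,
\[
\sum_{k\le J}\eps_k\le4+2\sum_{j\le J}\nu_j+\sum_{j>J}2^{J+1-j}\nu_j
\le4+2\cdot4^m\Big(1+\log\frac{\mu_0}{\mu_{J+1}}\Big).
\]
On $[\delta_{j+1},\delta_j]$ we have $\sigma(r)\ge L_jr$. Together with \eqref{key}, this yields
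\[
I_\sigma(\delta_{2J+2})\le\sum_{j\le2J+1}\frac1{L_j}\le2\sum_{k\le J}\frac1{L_{2k}}
\le C+\frac1{c_0}\log\frac{\mu_0}{\mu_{J+1}},
\]
where $1/c_0=51200\,m^24^m$ and $C$ does not depend on $J$. If $\delta_{J+2}<\delta\le\delta_{J+1}$, then $\meas(E^\delta)\le\mu_{J+1}$ and $I_\sigma(\delta)\le I_\sigma(\delta_{2J+2})$, so the assertion follows. The range $1/2<\delta\le1$ is covered by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TLower}]
By Theorem \ref{TLoop}(i), condition \eqref{L} holds, so the maps $\Phi_p$ are defined. Choose a point $\bar x$ at which some bracket is nonzero. After permuting the indices, we may assume that $[g_1,g_2](\bar x)$ has the largest norm, and we call this norm $3\kappa/2$. Then the inequalities in \eqref{br} hold on a ball $B$ centered at $\bar x$.

Fix $\bar p\in U$ and set $\psi(p):=\Phi_p\circ\Phi_{\bar p}^{-1}(\bar x)$. By \eqref{exp1} and the $\sigma$-Whitney property, $\psi$ maps some compact neighborhood $E$ of $\bar p$ in $U$ into $B$. Let $p,q\in E$ and $r:=|p-q|$. Join $p$ to $q$ in $U$ by a path $\gamma$ of length at most $\sigma(r)$, and close it with a segment. The resulting loop $\gamma^*$ has length at most $2\sigma(r)$, and
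\[
\psi(q)=X_\gamma(\psi(p))=\theta_{q-p}\big(X_{\gamma^*}(\psi(p))\big).
\]
By \eqref{exp2} and \eqref{br},
\[
|X_{\gamma^*}(\psi(p))-\psi(p)|\le4m(m-1)\kappa\,\sigma(r)^2+o(\sigma(r)^2).
\]
For small $r$ the map $\theta_{q-p}$ is $2$-Lipschitz on a fixed ball containing these points, so $|\psi(q)-\theta_{q-p}(\psi(p))|\le8m^2\kappa\,\sigma(r)^2$. Thus \eqref{tang} holds for the gauge $3m\sigma$. Proposition \ref{PKey} gives the required bound for $E$, with $c=c_0/(3m)$. Finitely many such sets $E$ cover $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TTree}]
\emph{Step 1: the set.} Let $\tilde\sigma(r):=\min\{\sigma(r),\sigma(1)r^{2/3}\}$. This is a gauge, and $\tilde\sigma(r)\ge32mr$ on $[0,1]$. Define
\[
s_0:=1,\qquad \eta_j:=\frac{16m\,s_j}{\tilde\sigma(s_j)},\qquad \lambda_j:=\eta_js_j,\qquad s_{j+1}:=\frac{s_j-\lambda_j}2 .
\]
Then $0<\eta_j\le1/2$ and $s_j/4\le s_{j+1}\le s_j/2$. The sequences $(\eta_j)$ and $(\lambda_j)$ are nonincreasing, and
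\begin{equation}\label{gap}
\tilde\sigma(\lambda_{j+1}/2)\ge\tfrac12\eta_{j+1}\tilde\sigma(s_{j+1})=8m\,s_{j+1}\ge2m\,s_j .
\end{equation}

We define closed boxes $B_w$, with centers $c_w$, indexed by finite words $w$ in the letters $0,1$. Put $B_\emptyset:=[0,1]^m$. If $w$ has length $jm+i$ with $0\le i<m$, we say that $w$ has \emph{level} $j$. We remove from $B_w$ the open slab of width $\lambda_j$ centered at $c_w$ and orthogonal to $e_{i+1}$, and call the two remaining boxes $B_{w0}$ and $B_{w1}$. The words of length $jm$ thus give $2^{jm}$ disjoint cubes of side $s_j$.

Let $S_w$ be the segment $[c_{w0},c_{w1}]$, whose midpoint is $c_w$. Set
\[
K:=\bigcap_k\bigcup_{|w|=k}B_w,\qquad
T_w:=(K\cap B_w)\cup\bigcup_{w'}S_{ww'},\qquad T:=T_\emptyset,
\]
where $w'$ ranges over all words, including the empty one. Then $T_w=S_w\cup T_{w0}\cup T_{w1}\subset B_w$. The set $T$ is compact, being the intersection over $k$ of the compact sets $\bigcup_{|w|<k}S_w\cup\bigcup_{|w|=k}B_w$.

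Since $m\ge2$, consecutive cuts are made in different directions. So $S_w$ lies in the common middle hyperplane of the slabs removed from $B_{w0}$ and $B_{w1}$. If $w$ has level $j$, it follows that
\begin{equation}\label{sep}
\dist(B_{w0},B_{w1})=\lambda_j,\qquad \dist(S_w,B_{ww'})\ge\lambda_{j+1}/2\quad\text{if }|w'|=2 .
\end{equation}
In particular, $K$ meets no segment. Two segments meet only when they are $S_w$ and $S_{wi}$ for a letter $i$, and then they are orthogonal and meet at $c_{wi}$.

\emph{Step 2: short paths.} To each $p\in T$ we attach a path $\pi_p$ in $T$ from $c_\emptyset$ to $p$. If $p\in S_w$, it passes through the centers indexed by the successive prefixes of $w$, and then goes from $c_w$ to $p$ along $S_w$. If $p\in K$, it passes through the centers of all the boxes containing $p$. By Step 1 this is unambiguous. If $p\in T_w$ and $w$ has level $j$, then $\pi_p$ passes through $c_w$, and its remaining length is at most $m\sum_{i\ge j}s_i/2\le ms_j$.

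Let $p\ne q$ be points of $T$. Let $w$ be the longest word with $p,q\in T_w$, and let $j$ be its level. We define a path $\gamma_{pq}$ in $T$ from $p$ to $q$.

Suppose first that one point lies in $S_w$ and the other in $S_w\cup S_{w0}\cup S_{w1}$. Then we join them by one segment or by two orthogonal segments. The length is at most $\sqrt2\,|p-q|$, and this is at most $\tilde\sigma(|p-q|)$ because $|p-q|\le\sqrt m$.

Otherwise, by the maximality of $w$, either one point lies in $B_{w0}$ and the other in $B_{w1}$, or one lies in $S_w$ and the other in some $B_{ww'}$ with $|w'|=2$. By \eqref{sep}, $|p-q|\ge\lambda_{j+1}/2$. We follow $\pi_p$ backwards to $c_w$, and then follow $\pi_q$. By \eqref{gap}, the length is at most $2ms_j\le\tilde\sigma(|p-q|)$.

So $T$ is $\tilde\sigma$-Whitney, and hence $\sigma$-Whitney. In both cases $\gamma_{pq}$ arises from the reverse of $\pi_p$ followed by $\pi_q$ by deleting a piece that is run back and forth. Therefore, for every system,
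\begin{equation}\label{coc}
X_{\pi_q}=X_{\gamma_{pq}}\circ X_{\pi_p}.
\end{equation}

\emph{Step 3: proof of {\rm(i)}.} Fix a system and $y\in\R^n$, and put $\psi(p):=X_{\pi_p}(y)$. This map is bounded, since $\Var(\pi_p)\le m$. By \eqref{coc} and \eqref{exp1}, for all $p,q\in T$,
\begin{equation}\label{jet}
|\psi(q)-\psi(p)-g(\psi(p))(q-p)|\le C\,\tilde\sigma(|p-q|)^2\le C'|p-q|^{4/3}.
\end{equation}
In particular $\psi$ is Lipschitz on $T$. So if $\gamma$ is any path in $T$, then $z:=\psi\circ\gamma$ is absolutely continuous. By \eqref{jet}, $\dot z=g(z)\dot\gamma$ wherever $\gamma$ is differentiable. If $\gamma$ is a loop based at $p$, it follows that $X_\gamma$ fixes $X_{\pi_p}(y)$. As $y$ is arbitrary and $X_{\pi_p}$ is onto, \eqref{L} holds. Under H$^+$, Theorem \ref{TLoop}(ii) and (iii) now apply with the gauge $\tilde\sigma(r)=O(r^{2/3})$.

\emph{Step 4: proof of {\rm(ii)}.} Since $s_i-s_{i+1}\ge s_i/2$, we have $\eta_i\le32m\int_{s_{i+1}}^{s_i}dr/\tilde\sigma(r)$. Also $1-\eta\ge e^{-2\eta}$ on $[0,1/2]$. So the cubes of side $s_j$ have total measure
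\begin{equation}\label{vol}
\prod_{i<j}(1-\eta_i)^m\ge\exp\big(-64m^2I_{\tilde\sigma}(s_j)\big).
\end{equation}
Moreover $I_{\tilde\sigma}\le I_\sigma+3/\sigma(1)$ and $1/\sigma(1)\le I_\sigma(0)$. Letting $j\to\infty$ gives $\meas(K)\ge\exp(-256m^2I_\sigma(0))$.

Given $0<\delta\le1$, let $j\ge1$ be the first index with $\sqrt m\,s_j\le\delta$. Each cube of side $s_j$ has its center in $T$, so it lies in $T^\delta$. Since $s_j>\delta/(4\sqrt m)$, we have $I_{\tilde\sigma}(s_j)\le I_\sigma(\delta)+1+\log(4\sqrt m)$. Now \eqref{vol} gives the bound on $\meas(T^\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Note that $I_{C\sigma}=I_\sigma/C$. For (i), enlarge $C$ so that $C\sigma(1)\ge1$, and let $\delta\to0$ in Theorem \ref{TLower}. For (ii), apply Theorem \ref{TTree} to $C\sigma$ with $C$ large.

In (iii), Theorem \ref{TLower} gives $\meas(U^\delta)\le C\delta^{c/M}$. So the upper box dimension of $U$, and hence its Hausdorff dimension, is at most $m-c/M$. In the construction of $T$, every $\eta_j$ equals $\eta:=16m/M$. Thus $K$ is self-similar, with $2^m$ disjoint pieces of ratio $(1-\eta)/2$. Its Hausdorff dimension is
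\[
\frac{m}{1-\log_2(1-\eta)}\ge\frac m{1+2\eta}\ge m-\frac{32m^2}M. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{TFrob}]
The function $\sigma(r):=\sqrt{r\omega(r)}$ is a gauge, and $r=O(\omega(r))$ on bounded intervals.

(i) Let $\bar p\in\Sigma(\psi)$ be such that some bracket is nonzero at $\psi(\bar p)$. Let $E$ be the intersection of $\Sigma(\psi)$ with a small closed ball in $\Omega$ centered at $\bar p$. As in the proof of Theorem \ref{TLower}, we may assume \eqref{br}. Taylor's formula and \eqref{exp1} give
\[
|\psi(q)-\theta_{q-p}(\psi(p))|\le C\big(r\omega(r)+r^2\big)\le C'\sigma(r)^2,\qquad p,q\in E,\quad r=|p-q|.
\]
So Proposition \ref{PKey} applies with a large multiple of $\sigma$, and $\meas(E)=0$. Countably many such sets $E$ cover all the points $\bar p$ in question.

(ii) We use the Whitney--Glaeser extension theorem \cite{Gl}, in the following form. Let $T\subset\R^m$ be compact, let $\omega$ be a concave gauge, and suppose that $\psi:T\to\R^n$ and $G:T\to\R^{n\times m}$ satisfy
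\[
|\psi(q)-\psi(p)-G(p)(q-p)|\le Cr\omega(r),\qquad|G(q)-G(p)|\le C\omega(r),
\]
for all $p,q\in T$, with $r=|p-q|$. Then $\psi$ extends to a $C^{1,\omega}$ map on $\R^m$ with $D\psi=G$ on $T$.

Apply Theorem \ref{TTree} to a multiple of $\sigma$ so large that $\meas(T)>1-\eps$, and let $\bar p\in T$ be a density point of $T$. Put $\psi(p):=X_{\pi_p}\circ X_{\pi_{\bar p}}^{-1}(\bar x)$ and $G:=g\circ\psi$. The first condition follows from \eqref{jet}, and the second holds because $G$ is Lipschitz. The extension satisfies $T\subset\Sigma(\psi)$ and $\psi(\bar p)=\bar x$.
\end{proof}

\section{Concluding remarks}

On $\sigma$-Whitney sets and under H$^+$, existence and uniqueness of limit solutions are equivalent to the loop condition \eqref{L}. We have found exactly for which gauges, up to constant multiples, \eqref{L} reduces to commutativity on every such set of positive measure. For all the other gauges, commutativity can be dispensed with by deleting from the cube a relatively open set of arbitrarily small measure. The control set that remains necessarily has empty interior.

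The constants $c(m)$ and $64m^2$ in the exponents of Theorems \ref{TLower} and \ref{TTree} are far apart, and we have not tried to optimize them. In particular, Corollary \ref{Cor}(iii) shows that $m-D(M)$ has order $1/M$, but it does not say whether $M\,(m-D(M))$ converges as $M\to\infty$.

\end{document}
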